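# The information geometry of norm observable operator models

Claude

*Autonomous unpublished manuscript*

## Summary

A *norm observable operator model* (norm-OOM) transforms a state vector by one real matrix per symbol and reads probabilities off its squared length. The state is unobserved and the memory is in general infinite. One therefore expects, as for hidden Markov models, that the visibility of a change in the operators has no simple description.

We show that it has one. Suppose the model is *primitive* and has no *dark plane*, that is, no plane on which every product of operators is a multiple of an isometry. Then the Hellinger divergence rate to a nearby model is, to leading order, half the squared Euclidean distance between the suitably rotated operators, weighted by the stationary state. Moreover, two such models describe the same stationary process exactly when their amplitudes differ by a sign computed by a finite automaton.

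For models of full rank without forbidden words, a class containing almost every model, we obtain the Fisher information rate in closed form. It equals the quantum Fisher information rate. This leads to a non-iterative learning algorithm that always returns a valid model and is asymptotically efficient for almost every norm-OOM source of known dimension $m$. For such a source, with $N$ observations over $\ell$ symbols, $8N$ times the divergence rate to the learnt model converges in law to $\chi^2_{(\ell-1)m^2}$.

## 1 Introduction

Observable operator models (OOMs) [10] can be learnt by linear algebra, but the result may assign negative probabilities. Zhao and Jaeger [20] introduced norm-OOMs to remove this defect. They also proposed comparing processes through the inner product of the square roots of their distributions, with the aim of turning questions about processes into linear algebra. Their report gives a sufficient condition for the equivalence of two models and a local search for the likelihood. It leaves three basic questions open.

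(Q1) *Which norm-OOMs describe the same process?*

(Q2) *How does the distance between processes depend on the distance between operators?*

(Q3) *How accurately can the operators be learnt, and can a constructive algorithm reach that accuracy?*

The second question is the central one. For a hidden Markov model (HMM), the Fisher information rate is in general available only as a limit involving the filter [3], and it can be singular or nearly so. We prove that for norm-OOMs the answer can be written down.

- For primitive models without dark planes, the passage from operators to processes is an infinitesimal isometry (Theorem 2, our main result). Globally it forgets only a finite-state sign (Theorem 1). Singular operators and forbidden words are allowed.
- For models of full rank without forbidden words, the Fisher information per symbol in a horizontal direction $\delta$ is $4\sum_a\operatorname{tr}(\delta_a\rho\,\delta_a^{\mathsf T})$, where $\rho$ is the stationary state (Theorem 4). Horizontal directions, defined in Section 2.2, represent all changes of the model up to rotation.
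- For almost every source of known dimension, OOM learning, an explicit "square root" and one forward-backward pass give a valid and asymptotically efficient estimate (Theorem 5).

Section 2 collects definitions and earlier work. Section 3 treats (Q1) and (Q2), and Section 4 treats (Q3). Section 5 contains examples, including two that show why hypotheses are needed, and Section 6 concludes. The more technical proofs are in the appendix.

## 2 An Overview of Norm-OOM Theory

### 2.1 Models and their stationary processes

Let $O=\{1,\dots,\ell\}$ with $\ell\ge2$. A *model* of dimension $m$ is a tuple of real $m\times m$ matrices $\varphi_a$ with $\sum_a\varphi_a^{\mathsf T}\varphi_a=I$. We stack them into an $\ell m\times m$ matrix $\varphi$, so that $\varphi^{\mathsf T}\varphi=I$. The models form a connected analytic manifold $\mathcal V$, and "almost every" refers to its uniform measure. For a word $x=x_1\cdots x_n$ put $\varphi_x=\varphi_{x_n}\cdots\varphi_{x_1}$.

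A *state* is a positive semidefinite matrix $\sigma$ of trace 1. It defines a process by
$$P_\sigma(x)=\operatorname{tr}(\varphi_x\sigma\varphi_x^{\mathsf T})\le\|\varphi_x\|_F^2 .$$
The initial vectors of [20] correspond to $\sigma=u_0u_0^{\mathsf T}$. The maps $\tau_a(X)=\varphi_aX\varphi_a^{\mathsf T}$ form an OOM on the space $\mathrm{Sym}$ of symmetric matrices, which has dimension $d=m(m+1)/2$. We write $T=\sum_a\tau_a$, and $T^*$ for its adjoint.

**Definition 1** *A model is* primitive *if there is a positive definite state $\rho$ with $T^n(X)\to\operatorname{tr}(X)\rho$ for all $m\times m$ matrices $X$. Its* stationary process *is $P=P_\rho$. A* dark plane *is a two-dimensional subspace of $\mathbb R^m$ on which every $\varphi_x$ is a multiple, possibly zero, of an isometry.*

Below, $C$ and $\lambda\in(0,1)$ denote constants that depend on $\varphi$ and may change from line to line. Primitivity is an open condition. The state $\rho'$ depends smoothly on $\varphi'$ near a primitive $\varphi$, and in such a neighbourhood
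$$T'^{\,b}(X)\preceq(1+C\lambda^b)\operatorname{tr}(X)\rho'\qquad(X\succeq0).\tag{2.1}$$

For two primitive models, the inner products used in [20] are
$$Q_n=\sum_{x\in O^n}\sqrt{P(x)P'(x)} .$$
Their limit is 0 whenever the two ergodic processes differ. We therefore use the *divergence rate*
$$\Gamma(\varphi,\varphi')=-\lim_{n\to\infty}\tfrac1n\log Q_n .$$
The limit exists in $[0,\infty]$, because $Q_n$ is within constant factors of the submultiplicative sequence $\sum_x\|\varphi_x\|_F\|\varphi'_x\|_F$.

### 2.2 Local coordinates

Fix a primitive $\varphi$. For finite families of $m\times m$ matrices put
$$\langle\Psi,\Psi'\rangle_\rho=\sum_x\operatorname{tr}(\Psi_x\rho\,\Psi_x'^{\mathsf T}),$$
with norm $\|\cdot\|_\rho$. A *rotation* $\varphi_a\mapsto R\varphi_aR^{\mathsf T}$, with $R$ orthogonal, does not change the stationary process. To remove this freedom we use the *horizontal* directions
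$$H=\{\delta\in\mathbb R^{\ell m\times m}:\varphi^{\mathsf T}\delta=0\},\qquad \dim H=(\ell-1)m^2,$$
and the models
$$\varphi^\delta=(\varphi+\delta)(I+\delta^{\mathsf T}\delta)^{-1/2}\qquad(\delta\in H).$$

**Lemma 1** *The map $(R,\delta)\mapsto(R\varphi_a^\delta R^{\mathsf T})_a$ is a diffeomorphism from a neighbourhood of $(I,0)$ onto a neighbourhood of $\varphi$ in $\mathcal V$.*

*Proof.* The tangent vectors of $\mathcal V$ are the $\eta$ for which $\varphi^{\mathsf T}\eta$ is skew. The derivative of the map sends $(K,\delta)$, with $K$ skew, to $\eta$ exactly when
$$T^*(K)-K=\varphi^{\mathsf T}\eta,\qquad \delta_a=\eta_a-(K\varphi_a-\varphi_aK).\tag{2.2}$$
By primitivity $T^*$ fixes only scalar matrices, so (2.2) has a unique solution. ∎

Thus the linear system (2.2) converts any change $\eta$ of the operators into a horizontal one. For $\delta\in H$ and $x\in O^n$, let $\dot\varphi_x$ be the sum of the $n$ products obtained from $\varphi_x$ by replacing one factor $\varphi_{x_t}$ with $\delta_{x_t}$. Summing over the symbols from last to first, and using $\varphi^{\mathsf T}\delta=0$ and $T\rho=\rho$, gives
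$$\sum_{x\in O^n}\varphi_x^{\mathsf T}\dot\varphi_x=0,\qquad \|(\dot\varphi_x)_{x\in O^n}\|_\rho^2=n\|\delta\|_\rho^2 .\tag{2.3}$$

### 2.3 Earlier work

Norm-OOMs correspond to uniform matrix product states measured in a fixed basis [15], or equivalently to measured quantum Markov chains. The geometry of the *unmeasured* quantum state is known. Horizontal coordinates appear in [9], and $4\|\delta\|_\rho^2$ is the quantum Fisher information rate [8, 6]. The rate $\Gamma$ was studied in [18], and its upper bound by the quantum fidelity rate is used in [19]. These results bound from above what the symbols reveal. Our contribution is the matching lower bound.

It is classical that measuring a whole state with real amplitudes loses no Fisher information [17, 4]. The closest work is that of Mattes, Cabot, Carollo and Lesanovsky [14]. They show, under a reality condition, that the record together with a final measurement of the hidden system attains the quantum bound. They also argue, with simulations of spin-boson models, that the record dominates at long times. That step is not automatic: Section 5 gives primitive real models whose record has zero Fisher information in a nonzero horizontal direction. For general chains, the schemes of [7, 5] address one parameter and use an auxiliary quantum system.

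The journal version [21] of the norm-OOM report describes a constructive, asymptotically correct estimator. We know of no limit law or optimality result for it.

## 3 From Operators to Processes

In Sections 3.1–3.3, $\varphi$ is primitive and has no dark plane.

### 3.1 Amplitudes

The first step is to replace matrices by scalars. An infinite past determines a state vector, and an infinite future determines a dual vector. This purification phenomenon is due to Kusuoka [12] and to Maassen and Kümmerer [13]. The exponential estimate is due to Benoist, Fraas, Pautrat and Pellegrini [2].

Extend $P$ to a two-sided stationary process. Let $y$ denote the last $b$ symbols of its past and $z$ the first $b$ symbols of its future. Let $s_1\ge s_2\ge\cdots$ denote singular values.

**Lemma 2** (i) $\sum_{x\in O^n}s_1(\varphi_x)s_2(\varphi_x)\le C\lambda^n$.

(ii) *There are bounded nonzero random vectors $u$ and $v$, functions of the past and of the future respectively, such that for all $b\ge0$*
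$$\mathbb E[uu^{\mathsf T}\mid y]=\frac{\varphi_y\rho\varphi_y^{\mathsf T}}{P(y)},\qquad \mathbb E[vv^{\mathsf T}\mid z]=\frac{\varphi_z^{\mathsf T}\varphi_z}{P(z)} .$$

(iii) *There are uniformly bounded vectors $u_b,v_b$, determined up to sign by $y$ and $z$ respectively, with $\mathbb E|u-u_b|^2+\mathbb E|v-v_b|^2\le C\lambda^b$.*

(iv) *If $F\ge0$ is measurable and $F(cp)=c^2F(p)$ for all real $c$, then*
$$\mathbb E\sum_aF(\varphi_au)=\mathbb EF(u),\qquad \mathbb E\sum_aF(\varphi_a^{\mathsf T}v)=\mathbb EF(v).$$

(Proof: Appendix A.1.)

From now on the past and the future are drawn *independently*. Let $\Omega_L$ be the space of triples (past, $x$, future) with $x\in O^L$, carrying the product of the two laws and counting measure. Write $\|\cdot\|$ for the norm of $L^2(\Omega_L)$.

The *amplitude* of a family $(\Psi_x)_{x\in O^L}$ is the function $v^{\mathsf T}\Psi_xu$ on $\Omega_L$. By (ii) with $b=0$, and by (iii),
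$$\|v^{\mathsf T}\Psi u\|=\|\Psi\|_\rho,\qquad \|v^{\mathsf T}\Psi u-v_b^{\mathsf T}\Psi u_b\|\le C\lambda^b\|\Psi\|_\rho .\tag{3.1}$$

### 3.2 The equivalence theorem

**Theorem 1** *Let $\varphi$ and $\varphi'$ be primitive models without dark planes, of possibly different dimensions. They have the same stationary process if and only if there are nonzero vectors $u,v,u',v'$ and a function $\epsilon:O^*\to\{\pm1\}$, computed by a deterministic finite automaton, such that*
$$v'^{\mathsf T}\varphi'_xu'=\epsilon(x)\,v^{\mathsf T}\varphi_xu\qquad(x\in O^*).$$

*Proof.* By Lemma 2(ii) and martingale convergence, almost surely
$$\frac{P(yxz)}{P(y)P(z)}\to(v^{\mathsf T}\varphi_xu)^2\qquad(b\to\infty)$$
for every $x$. If $P=P'$, one typical past and future therefore give vectors for which the identity holds with some signs $\epsilon(x)$.

To make the signs finite-state we use a device from the theory of weighted automata (cf. [1]). Let $Z$ be the Zariski closure of $\{(\varphi_xu,\varphi'_xu'):x\in O^*\}$. It has finitely many irreducible components, and each lies in one of the two hyperplanes $\{(p,p'):v'^{\mathsf T}p'=\pm v^{\mathsf T}p\}$. Each map $\varphi_a\oplus\varphi'_a$ sends every component into some component. Take the components as states, start in one containing $(u,u')$, and label each by the sign of a hyperplane containing it.

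Conversely, primitivity gives
$$\sum_{y,z\in O^b}(v^{\mathsf T}\varphi_{yxz}u)^2\to|u|^2(v^{\mathsf T}\rho v)P(x).$$
So the squared amplitudes determine $P$ up to a positive factor, which the empty word fixes. ∎

### 3.3 The isometry theorem

**Theorem 2** *Let $\varphi$ be primitive and have no dark plane. Then, as $\delta\to0$ in $H$,*
$$\Gamma(\varphi,\varphi^\delta)=\Big(\frac12+o(1)\Big)\sum_{a\in O}\operatorname{tr}(\delta_a\rho\,\delta_a^{\mathsf T}).$$
*In particular, every sufficiently close model with the same stationary process is a rotation of $\varphi$.*

The symbols reveal amplitudes up to sign, so information can be lost only where a perturbation changes a sign. Amplitudes may come arbitrarily close to zero, and we make no assumption on how often they do. The following lemma nevertheless controls the sign changes.

Let $\delta\in H$ with $\|\delta\|_\rho=1$. Let $f$ and $\dot f$ be the amplitudes of $(\varphi_x)$ and $(\dot\varphi_x)$ on $\Omega_L$. By (2.3) and (3.1), $\|f\|=1$ and $\|\dot f\|^2=L$.

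**Lemma 3** *Uniformly in such $\delta$, as $L\to\infty$,*
$$\int_{\{|\dot f|>L^3|f|>0\}}\dot f^{\,2}=o(L).$$

*Proof.* Write $\dot f=\sum_tD_t$, where $D_t$ is the amplitude with $\delta$ inserted at position $t$. Let $D_{st}$ be the amplitude with $\delta$ at both $s$ and $t$. Then $\|D_t\|=1$ and $\|D_{st}\|\le C$. Put
$$B_t=\{|D_t|>\tfrac12L^2|f|>0\}.$$
On the domain of integration, the terms for which $B_t$ fails add up to at most $|\dot f|/2$ in absolute value. Hence the integral is at most
$$4\sum_{s,t}\int_{B_s\cap B_t}|D_sD_t| .\tag{3.2}$$
We bound each term in two ways.

First, Lemma 2(iv) removes all symbols other than the one at position $t$. Since $u$ and $v$ are bounded,
$$\int_{B_t}D_t^2\le C\sum_a\Pr\big(0<|v^{\mathsf T}\varphi_au|<CL^{-2}\big)=:\varepsilon_L\to0 .$$
By Cauchy–Schwarz, every integral in (3.2) is at most $\varepsilon_L$.

Second, let $s<t$ and let $M$ be the product of the operators strictly between these positions. Put
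$$p=\varphi_{x_s}\varphi_{x_{<s}}u,\quad p'=\delta_{x_s}\varphi_{x_{<s}}u,\quad q=\varphi_{x_t}^{\mathsf T}\varphi_{x_{>t}}^{\mathsf T}v,\quad q'=\delta_{x_t}^{\mathsf T}\varphi_{x_{>t}}^{\mathsf T}v .$$
Then
$$|fD_{st}-D_sD_t|=\big|\det\big([q\ q']^{\mathsf T}M[p\ p']\big)\big|\le s_1(M)s_2(M)\,|p||p'|\,|q||q'| .$$
The three factors $s_1(M)s_2(M)$, $|p||p'|$ and $|q||q'|$ depend on disjoint coordinates of $\Omega_L$. The last two have bounded integrals by Cauchy–Schwarz. Lemma 2(i) therefore gives
$$\int|fD_{st}-D_sD_t|\le C\lambda^{t-s}.$$
On $B_t$ we have $|f|\le2L^{-2}|D_t|$, so $\int_{B_t}|fD_{st}|\le CL^{-2}$.

Combining the two bounds, (3.2) is at most
$$4L\sum_{j\in\mathbb Z}\min(\varepsilon_L,C\lambda^{|j|})+C=o(L).\qquad∎$$

*Proof of Theorem 2.* Write $\varphi'=\varphi^{\theta\delta}$ with $\|\delta\|_\rho=1$ and $\theta\downarrow0$. All estimates are uniform in $\delta$.

**The upper bound.** Let $S(X)=\sum_a\varphi'_aX\varphi_a^{\mathsf T}$. The norm of $S^n$ is at most $\sum_x\|\varphi'_x\|_F\|\varphi_x\|_F\le CQ_n$. As a perturbation of $T$, the map $S$ has an eigenmatrix $X=\rho+O(\theta)$ of trace 1. Its eigenvalue is
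$$\operatorname{tr}S(X)=\operatorname{tr}\big((I+\theta^2\delta^{\mathsf T}\delta)^{-1/2}X\big)=1-\tfrac12\theta^2+O(\theta^3).$$
Hence $\Gamma\le\frac12\theta^2+O(\theta^3)$.

**Absolute values of amplitudes.** For the lower bound take
$$L=\lfloor\theta^{-1/3}\rfloor,\qquad b=\lceil L^{1/3}\rceil,\qquad n=L+2b .$$
Then $\lambda^b$ is smaller than every power of $\theta$. Let $f'$ be the amplitude of $(\varphi'_x)$ on $\Omega_L$, formed with the vectors $u,v$ of $\varphi$. Expanding the product gives
$$\|f'-f-\theta\dot f\|\le C\theta^2L^2=o(\theta).$$
We have $(|f+\theta\dot f|-|f|)^2=\theta^2\dot f^2$ unless $\theta|\dot f|>|f|>0$, and the left side never exceeds the right. Since $1/\theta\ge L^3$, Lemma 3 yields
$$\big\||f'|-|f|\big\|=(1+o(1))\,\theta\sqrt L .\tag{3.3}$$

**One observed block.** For $y,z\in O^b$ and $x\in O^L$ put
$$P''(yxz)=\|\varphi_z\varphi'_x\varphi_y\rho^{1/2}\|_F^2 .$$
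Let $F=\mathbb E[f^2\mid y,x,z]^{1/2}$, and define $F'$ from $f'$ in the same way. By Lemma 2(ii),
$$P(yxz)=P(y)P(z)F^2,\qquad P''(yxz)=P(y)P(z)F'^2 .$$
So the Euclidean distance between $\sqrt{P''}$ and $\sqrt P$ on $O^n$ equals $\|F'-F\|$.

The function $|v_b^{\mathsf T}\varphi_xu_b|$ depends only on $yxz$. By (3.1) it is within $C\lambda^b$ of $|f|$. By the conditional triangle inequality it is then also within $C\lambda^b$ of $F$. Hence $\|F-|f|\|\le C\lambda^b$, and likewise $\|F'-|f'|\|\le C\lambda^b$.

Now replace $\rho^{1/2}$ and the $2b$ outer operators by their primed versions, one at a time. Stacked models are isometries, so $\sqrt{P'}$ and $\sqrt{P''}$ are at distance at most $C\theta b=o(\theta\sqrt L)$. Together with (3.3) this proves
$$Q_n=1-\big(\tfrac12+o(1)\big)\theta^2L .$$

**Many blocks.** Consider $r$ blocks of length $n$, separated by gaps of length $b$. By (2.1), under either process their joint probability is at most $(1+C\lambda^b)^r$ times the product of their probabilities. Summing out the gaps can only increase the inner product of the square roots, by Cauchy–Schwarz. Therefore
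$$Q_{r(n+b)}\le\big((1+C\lambda^b)Q_n\big)^r .$$
Letting $r\to\infty$ gives
$$\Gamma\ge\frac{-\log Q_n-C\lambda^b}{L+3b}=\big(\tfrac12+o(1)\big)\theta^2 .$$
The last assertion of the theorem follows from Lemma 1. ∎

### 3.4 The Fisher information

The blocks in the last proof grow as the perturbation shrinks. Fisher information takes the limits in the opposite order, and this requires a further hypothesis.

**Definition 2** *A model has* full rank *if, for some state $\rho$ fixed by $T$, both $\{\varphi_x\rho\varphi_x^{\mathsf T}\}_x$ and $\{\varphi_x^{\mathsf T}\varphi_x\}_x$ span $\mathrm{Sym}$. It is* regular *if in addition no $\varphi_x$ is zero.*

In terms of the process, regularity says that its minimal OOM has the largest possible dimension $d$ and that every word has positive probability.

**Theorem 3** (i) *A model of full rank is primitive and has no dark plane.* (ii) *For a regular model, $f\neq0$ almost everywhere on every $\Omega_L$.* (iii) *Almost every model is regular.*

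(Proof: Appendix A.2.)

Let $I_n(\delta)$ be the Fisher information at $\theta=0$ of $n$ consecutive symbols of the stationary process of $\varphi^{\theta\delta}$. Put
$$g_\delta(x)=\operatorname{tr}(\dot\varphi_x\rho\varphi_x^{\mathsf T})/P(x).$$

**Theorem 4** *Let $\varphi$ be regular and $\delta\in H$. Then*
$$\|(\dot\varphi_x-g_\delta(x)\varphi_x)_{x\in O^n}\|_\rho^2=o(n),\tag{3.4}$$
*and*
$$\lim_{n\to\infty}\frac{I_n(\delta)}n=4\sum_{a\in O}\operatorname{tr}(\delta_a\rho\,\delta_a^{\mathsf T}).\tag{3.5}$$

(Proof: Appendix A.3.)

By (3.4), a small change of the operators essentially multiplies each long product by a scalar. By (3.5), the Cramér–Rao bound requires no computation beyond solving $T\rho=\rho$. Since (3.5) is also the quantum Fisher information rate [8], one fixed measurement basis attains that rate for all $(\ell-1)m^2$ parameters of a regular real model at once.

## 4 A Constructive Learning Algorithm

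We are given the dimension $m$ and one sequence $s\in O^N$ drawn from $P_\sigma$, with $\varphi$ and $\sigma$ unknown. If any step below is undefined, the algorithm returns a fixed model in $\mathcal V$. Its output is therefore always valid.

### 4.1 Taking the square root of an OOM

OOM learning recovers the maps $\tau_a$ in an unknown basis, and we must extract $\varphi_a$ from them. Write
$$\varphi_a=\begin{bmatrix}\alpha&\beta^{\mathsf T}\\ \gamma&\Delta\end{bmatrix}$$
with $\alpha$ a scalar. If $X$ is symmetric with zero lower right block, then the first column of $\tau_a(X)$ is obtained from the first column of $X$ by the matrix
$$M=\begin{bmatrix}\alpha^2&2\alpha\beta^{\mathsf T}\\ \alpha\gamma&\alpha\Delta+\gamma\beta^{\mathsf T}\end{bmatrix}.$$
When $\alpha\ne0$, this can be inverted up to sign:
$$\operatorname{sgn}(\alpha)\,\varphi_a=\frac1{\sqrt{M_{11}}}\begin{bmatrix}M_{11}&M_{12}/2\\ M_{21}&M_{22}-M_{21}M_{12}/(2M_{11})\end{bmatrix}.\tag{4.1}$$
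The required splitting of $\mathrm{Sym}$ can be read from the spectrum of a single $\tau_w$.

Fix finite sets of words $A,B$ for which the matrix $[P(yz)]_{z\in B,y\in A}$ has rank $d$. For a source of full rank, the words of length less than $d$ always suffice [20, Theorem 2].

1. *Learn an OOM.* Form the matrices $W=[\hat P(yz)]$ and $W_a=[\hat P(yaz)]$ of empirical frequencies. Let the rows of $U$ be the leading $d$ left singular vectors of $W$. Put $\hat\tau_a=UW_a(UW)^\dagger$.
2. *Split the space.* Among the first $N$ nonempty words, ordered by length, take the first $w$ for which one eigenvalue $\mu_1$ of $\hat\tau_w$ exceeds all others in modulus by $N^{-1/4}$. Divide the eigenvalues into three classes: $\mu_1$; those $\mu\ne\mu_1$ for which $\mu^2/\mu_1$ is within $N^{-1/4}$ of an eigenvalue; and the rest. Choose real bases of the three invariant subspaces, in this order.
3. *Take the square root.* Apply (4.1) to the upper left $m\times m$ block of each $\hat\tau_a$ in this basis. Call the result $\tilde\varphi_a$.
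4. *Normalize.* Let $r$ be the largest eigenvalue of $X\mapsto\sum_a\tilde\varphi_a^{\mathsf T}X\tilde\varphi_a$, and $E$ a positive definite eigenmatrix for it. Put $\check\varphi_a=r^{-1/2}E^{1/2}\tilde\varphi_aE^{-1/2}$.

Call a replacement $\varphi_a\mapsto\pm R\varphi_aR^{\mathsf T}$, with $R$ orthogonal and one sign per symbol, a *symmetry*.

**Lemma 4** *For almost every $\varphi$ and every $\sigma$, with probability tending to one, a symmetry takes $\check\varphi$ to $\varphi^{h/\sqrt N}$, where $h\in H$ is bounded in probability.*

(Proof: Appendix A.4.)

### 4.2 One forward-backward pass

Le Cam's one-step method turns such an estimate into an efficient one, provided the inverse Fisher information is available. By Theorem 4 this inverse is simply right multiplication by $\rho^{-1}/4$.

5. *Correct once.* Let $\check\rho$ be the stationary state of $\check\varphi$. Compute the gradient $\psi$ of $\varphi'\mapsto\log\|\varphi'_s\|_F$ at $\check\varphi$. This is the forward-backward recursion of [20, Section 4.2], started from the identity matrix. Return
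$$\hat\varphi=(\check\varphi+\kappa)(I+\kappa^{\mathsf T}\kappa)^{-1/2},\qquad \kappa=\frac1{2N}(I-\check\varphi\check\varphi^{\mathsf T})\,\psi\,\check\rho^{-1}.$$

The pass costs $O(Nm^3)$ operations. Its analysis rests on the following matrix form of local asymptotic normality.

**Lemma 5** *Let $\varphi$ be regular and $s$ be drawn from $P_\sigma$. There are random vectors $\xi_N=\xi_N(s)$, converging in law to a standard Gaussian vector of $(H,\langle\cdot,\cdot\rangle_\rho)$, such that*
$$F_N(\delta)=\frac{\varphi_s^{\delta/\sqrt N}-\exp\big(\langle\xi_N,\delta\rangle_\rho-\langle\delta,\delta\rangle_\rho\big)\varphi_s}{\|\varphi_s\|_F}$$
*and its first derivatives tend to zero in probability, uniformly on bounded subsets of $H$.*

(Proof: Appendix A.5.)

### 4.3 The accuracy of the algorithm

**Theorem 5** *For almost every $\varphi\in\mathcal V$ and every initial state, with probability tending to one, a symmetry takes $\hat\varphi$ to $\varphi^{\hat\delta}$, where $2\sqrt N\,\hat\delta-\xi_N\to0$ in probability. Consequently both*
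$$4N\|\hat\delta\|_\rho^2\qquad\text{and}\qquad 8N\,\Gamma(\varphi,\hat\varphi)$$
*converge in law to $\chi^2_{(\ell-1)m^2}$.*

(Proof: Appendix A.6.)

This accuracy is optimal. Under $P_\sigma$, the event $P_\sigma(s)<\varepsilon\|\varphi_s\|_F^2$ has probability at most $m\varepsilon$. So Lemma 5 shows that the log-likelihood ratio of $\varphi^{\delta/\sqrt N}$ to $\varphi$ is
$$2\langle\xi_N,\delta\rangle_\rho-2\|\delta\|_\rho^2+o_P(1).$$
For such families the convolution theorem [16, Section 3.11] applies. If the rescaled error of an estimator has the same limit law under all local alternatives, then that law is the limit law of $\xi_N/2$ convolved with another distribution. By Le Cam's third lemma our estimator belongs to this class, and its extra factor is a point mass at zero.

## 5 Some Examples

**The probability clock.** The two-dimensional example of [20] has $\varphi_1=R_\omega\operatorname{diag}(0.6,1)$ and $\varphi_2=\operatorname{diag}(0.8,0)$, where $R_\omega$ is the rotation by $\omega=0.5$. It has full rank, with $\rho=\operatorname{diag}(25,9)/34$. For a change of the angle, (2.2) gives
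$$\delta_1=-1.6\,R_\omega e_1e_2^{\mathsf T},\qquad \delta_2=1.2\,(e_1e_2^{\mathsf T}+e_2e_1^{\mathsf T}),\qquad\|\delta\|_\rho^2=\tfrac{36}{17}.$$
By Theorem 2, the divergence rate to the clock with angle $\omega'$ is $(\frac{18}{17}+o(1))(\omega'-\omega)^2$.

**A sign that needs memory.** The model $\varphi_1=e_1(1,1)/\sqrt2$, $\varphi_2=e_2(1,-1)/\sqrt2$ is primitive, has no dark plane, and describes a fair coin. For suitable $u,v$, its amplitudes differ from those of the one-dimensional coin by the parity of the number of occurrences of $22$. So signs attached to single symbols do not suffice in Theorem 1.

**Dark planes.** Let $\varphi_a=\sqrt{p_a}\,U_a$ with $U_a$ orthogonal. Such a model can be primitive. For instance, take $m=2$, $\ell=4$, $p_a=1/4$, and the matrices $I$, $\operatorname{diag}(1,-1)$, the coordinate swap and $R_{\pi/2}$.

Choose skew matrices $K_a$ with $\sum_ap_aK_a=0$ and not all $p_aK_a$ zero. The curve $\varphi_ae^{\theta K_a}$ has nonzero horizontal velocity, yet its process is constant. Every two-dimensional model with a dark plane has the form $\sqrt{p_a}\,U_a$, and primitivity forces at least two $p_a$ to be positive. Hence, for primitive models with $m=2$, the formula of Theorem 2 holds *if and only if* there is no dark plane.

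Almost every model near this example satisfies Theorem 5. The limiting error law therefore holds for sources whose word probabilities, up to any given length, are arbitrarily close to those of independent symbols.

**Zero Fisher information without dark planes.** Let
$$\varphi_1=\begin{bmatrix}c_1&0\\0&c_2\end{bmatrix},\qquad \varphi_2=\begin{bmatrix}0&\sqrt{1-c_2^2}\\ \sqrt{1-c_1^2}&0\end{bmatrix},\qquad 0<c_1<c_2<1 .$$
This model is primitive and has neither a dark plane nor a forbidden word, but it does not have full rank. Choose a nonzero $\delta\in H$ with $\delta_1$ antidiagonal and $\delta_2$ diagonal. Conjugating by $\operatorname{diag}(1,-1)$ and changing the sign of the second operator takes $\varphi^{\theta\delta}$ to $\varphi^{-\theta\delta}$. Hence $I_n(\delta)=0$ for every $n$. Theorem 2 still gives $\Gamma\sim\frac12\theta^2\|\delta\|_\rho^2$, so that theorem cannot be obtained by Taylor expansion at a fixed word length.

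## 6 Conclusion and Future Work

For primitive norm-OOMs without dark planes, the local geometry of the process is the weighted Euclidean geometry of the operators in horizontal coordinates. In this precise sense, the reduction to linear algebra sought in [20] is exact to leading order. For almost every source it yields an estimator that is constructive, valid and asymptotically efficient.

The learning results assume a source in the model class, with known and fixed dimension. They do not say how large $N$ must be, and finite-sample bounds are the natural next step. We also leave open whether every dark plane destroys the isometry when $m>2$, and what replaces the isometry for complex operators.

## A Proofs

### A.1 Proof of Lemma 2

We follow the martingale argument of [13, 2]. Denote the right-hand sides in (ii) by $\sigma_b$ and $E_b$. Since $T\rho=\rho$ and $T^*I=I$, both are martingales. They are bounded, because $\operatorname{tr}\sigma_b=\operatorname{tr}(\rho E_b)=1$. Hence they converge almost surely and in $L^1$.

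Put $K_b=\varphi_z/\sqrt{P(z)}$, so that $E_b=K_b^{\mathsf T}K_b$. For each $k$,
$$\mathbb E\|E_{b+k}-E_b\|_F=\mathbb E\sum_{x\in O^k}\big\|K_b^{\mathsf T}\varphi_x^{\mathsf T}\varphi_xK_b-P(x\mid z)K_b^{\mathsf T}K_b\big\|_F\to0 .$$
Along a subsequence, all these summands tend to zero almost surely. For any limit point $K$ of $K_b$ along it, every $\varphi_x$ is a multiple of an isometry on the range of $K$. So $K$ has rank one, and $\lim E_b=vv^{\mathsf T}$ with $v^{\mathsf T}\rho v=1$.

The sum $w_n$ in (i) equals $\mathbb E[s_1(K_n)s_2(K_n)]$ and therefore tends to zero. It is submultiplicative, since $s_1s_2$ is the norm of the second exterior power. This proves (i).

The second largest eigenvalue of $\sigma_b$ is at most $s_1(\varphi_y)s_2(\varphi_y)/P(y)$, which has mean $w_b$. Hence $\lim\sigma_b=uu^{\mathsf T}$ with $|u|=1$, and (ii) follows.

Let $u_b$ be a leading unit eigenvector of $\sigma_b$, with sign chosen so that $u^{\mathsf T}u_b\ge0$. Then
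$$\mathbb E|u-u_b|^2\le2\,\mathbb E(1-u_b^{\mathsf T}\sigma_bu_b)\le2mw_b .$$
The same argument for $\rho^{1/2}v$ and $\rho^{1/2}E_b\rho^{1/2}$ completes (iii).

Finally, passing to the limit in (ii) shows the following. Given the past, the next symbol is $a$ with probability $|\varphi_au|^2$, and the extended past has the vector $\pm\varphi_au/|\varphi_au|$. Given the future, the preceding symbol is $a$ with probability $|\rho^{1/2}\varphi_a^{\mathsf T}v|^2$, and the extended future has the vector $\pm\varphi_a^{\mathsf T}v/|\rho^{1/2}\varphi_a^{\mathsf T}v|$. Stationarity gives (iv). ∎

### A.2 Proof of Theorem 3

(i) On a dark plane, all the quadratic forms $\varphi_x^{\mathsf T}\varphi_x$ would be scalar, so they could not span $\mathrm{Sym}$. Since $\varphi_x\rho\varphi_x^{\mathsf T}\preceq\rho$, the other spanning condition makes $\rho$ positive definite.

Suppose $T^*X=\omega X$ with $X\ne0$ complex and $|\omega|=1$. Expanding the squares gives
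$$\sum_a\|(X\varphi_a-\omega\varphi_aX)\rho^{1/2}\|_F^2=0 .$$
So $X\varphi_a=\omega\varphi_aX$. The same argument for $X^{\mathsf T}$ gives $\varphi_a^{\mathsf T}X=\omega X\varphi_a^{\mathsf T}$. Thus $X$ commutes with every $\varphi_x^{\mathsf T}\varphi_x$. It is therefore scalar, and $\omega=1$. The powers of $T^*$ are bounded, so this eigenvalue has no Jordan block. Primitivity follows.

(ii) There is $c>0$ with
$$\mathbb E[(p^{\mathsf T}u)^2(q^{\mathsf T}u)^2]\ge c$$
for all unit vectors $p,q$. Otherwise, by compactness, $p^{\mathsf T}uu^{\mathsf T}q=0$ almost surely for some such pair. Lemma 2(ii) would then give $p^{\mathsf T}\varphi_y\rho\varphi_y^{\mathsf T}q=0$ for all $y$, contradicting full rank.

Now fix any vector $q$. If $\varphi_y^{\mathsf T}q\ne0$, the last paragraph of A.1 gives
$$\Pr(q^{\mathsf T}u\ne0\mid y)=\frac{\mathbb E\big[|\varphi_yu|^2\,\mathbf 1\{q^{\mathsf T}\varphi_yu\ne0\}\big]}{P(y)}\ge c .$$
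Here we used $P(y)\le s_1(\varphi_y)^2$ and applied the previous inequality to a leading right singular vector of $\varphi_y$ and to $\varphi_y^{\mathsf T}q/|\varphi_y^{\mathsf T}q|$. By Lévy's zero-one law, almost surely, $q^{\mathsf T}u=0$ implies $q^{\mathsf T}\varphi_y=0$ for some $b$.

The same argument applies to $v$, using the other spanning condition, the boundedness of $v$ and the invertibility of $\rho$. It shows that, almost surely, $v^{\mathsf T}q=0$ implies $\varphi_zq=0$ for all large $b$.

Suppose $v^{\mathsf T}\varphi_xu=0$. By independence we may apply the first statement with $q=\varphi_x^{\mathsf T}v$. Outside a null set it gives $v^{\mathsf T}\varphi_x\varphi_y=0$ for some word $y$. Apply the second statement to the countably many columns of the matrices $\varphi_x\varphi_y$. It gives $\varphi_z\varphi_x\varphi_y=0$ for some $z$, which regularity excludes.

(iii) Almost every model has invertible operators, and every model has a fixed state. It therefore suffices to show that, almost everywhere, the maps $\tau_x$ span $\operatorname{End}(\mathrm{Sym})$. This condition is the nonvanishing of some polynomial minor. Since $\mathcal V$ is connected and analytic, one example is enough.

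Let $A_1$ be positive diagonal, with the products of pairs of its diagonal entries all distinct. Let every other $A_a$ be the all-ones matrix. In the standard basis of $\mathrm{Sym}$, the map $X\mapsto A_1XA_1^{\mathsf T}$ is diagonal with distinct entries, and $X\mapsto A_2XA_2^{\mathsf T}$ has no zero entry. These two maps generate $\operatorname{End}(\mathrm{Sym})$.

By Brouwer's theorem, $\sum_aA_a^{\mathsf T}EA_a=rE$ for some state $E$ and some $r>0$. The kernel of $E$ is invariant under all $A_a$, so it is zero. Then $r^{-1/2}E^{1/2}A_aE^{-1/2}$ is the required model. ∎

### A.3 Proof of Theorem 4

Assume $\|\delta\|_\rho=1$, and put $b=\lceil n^{1/3}\rceil$ and $L=n-2b$. On $\Omega_L$, let $f_b$ and $\dot f_b$ be the amplitudes formed with $u_b,v_b$. Let $g$ be the ratio $\dot f_b/f_b$ clipped to $[-L^3,L^3]$, with $g=0$ where $f_b=0$. It depends only on the word $yxz\in O^n$, and
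$$|\dot f_b-gf_b|=(|\dot f_b|-L^3|f_b|)_+ .$$
Applying (3.1) on both sides gives
$$\|\dot f-gf\|\le\big\|(|\dot f|-L^3|f|)_+\big\|+CL^3\lambda^b .$$
This is $o(\sqrt n)$, by Lemma 3 and Theorem 3(ii).

By Lemma 2(ii), the left side is the $\rho$-norm of the family $\varphi_z(\dot\varphi_x-g\varphi_x)\varphi_y$. This family differs from $\dot\varphi_{yxz}-g\varphi_{yxz}$ by $2b$ terms of norm one. For each word, $g_\delta$ is the best possible scalar, so (3.4) follows.

By Pythagoras' theorem and (2.3),
$$\sum_xP(x)g_\delta(x)^2=n-o(n).$$
The score of the stationary process is $2g_\delta(x)+\operatorname{tr}(\varphi_x\dot\rho\varphi_x^{\mathsf T})/P(x)$, where $\dot\rho$ is the derivative of the stationary state. The second term is bounded, because $\rho$ is positive definite. This proves (3.5). ∎

### A.4 Proof of Lemma 4

For almost every $\varphi$, every nonempty word $w$ has the following two properties.

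(a) The monomials of degree four in the eigenvalues $\nu_1,\dots,\nu_m$ of $\varphi_w$ are nonzero and distinct.

(b) $\operatorname{tr}(\Pi\varphi_a)\neq0$ for every $a$ and every spectral projection $\Pi$ onto an eigenline of $\varphi_w$.

Indeed, for fixed $w$ each property is the nonvanishing of a rational function on $\mathcal V$. Both hold for suitable positive diagonal models, in which the $\nu_i$ can be varied independently over an interval. We also assume that $\varphi$ is regular.

Some $\varphi_w$ has an eigenvalue of strictly largest modulus. To see this, take normalized products $\varphi_z$ converging to a rank-one matrix $pq^{\mathsf T}$, as in A.1. Primitivity gives a word $y$ with $q^{\mathsf T}\varphi_yp\ne0$. Then $\varphi_y\varphi_z$ eventually has such an eigenvalue. Let $w$ be the first word with this property, and $\nu_1$ the dominant eigenvalue, which is real.

By (2.1) and $P_\sigma\le CP$, the empirical frequencies have errors $O_P(N^{-1/2})$. With exact frequencies, Step 1 returns the $\tau_a$ up to a common similarity [20, Section 2.2]. The eigenvalues of $\tau_w$ are the products $\nu_i\nu_j$ with $i\le j$. They are simple by (a), and the same holds for all earlier words. Hence all these eigenvalues are estimated with error $O_P(N^{-1/2})$.

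With probability tending to one, Step 2 therefore selects $w$. By (a), its classes then correspond to $\nu_1^2$, to the $\nu_1\nu_j$ with $j>1$, and to the rest. Choose a basis of $\mathbb R^m$ consisting of the dominant eigenvector of $\varphi_w$ and a basis of its invariant complement. In it, the three subspaces correspond to the $(1,1)$ entry of a symmetric matrix, the remainder of its first column, and its lower right block.

Formula (4.1) commutes with changes of basis in the first two subspaces, and (b) gives $\alpha\neq0$. With exact data, Step 3 thus returns $\pm G^{-1}\varphi_aG$ for some invertible $G$. In Step 4, $E$ is then proportional to $G^{\mathsf T}G$, so $\check\varphi$ is the image of $\varphi$ under a symmetry.

Near the exact frequencies, the bases can be chosen smoothly, and then every step is smooth. Other choices of bases only rotate the output. So $\check\varphi$ is within $O_P(N^{-1/2})$ of $\varphi$ up to a symmetry, and Lemma 1 finishes the proof. ∎

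### A.5 Proof of Lemma 5

We compare the perturbed model with a scalar reweighting of the unperturbed one. Overlaps are computed by the transfer-operator method of [8].

**Overlaps.** Fix $n$ and let $\Phi=(\varphi_x)_{x\in O^n}$. For families indexed by $O^n$ put $T_{A,B}(X)=\sum_xA_xXB_x^{\mathsf T}$. Let
$$A=\Phi+\varepsilon\dot A+\cdots,\qquad B=\Phi+\varepsilon\dot B+\cdots$$
be analytic curves, with $\dot A$ and $\dot B$ orthogonal to $\Phi$. Write $T_{A,B}=T^n+\varepsilon T_1+\varepsilon^2T_2+\cdots$, so that $\operatorname{tr}T_1\rho=0$.

By perturbation theory for a simple eigenvalue [11, Chapter II], the leading eigenvalue is $1+c(A,B)\varepsilon^2+O(\varepsilon^3)$, where
$$c(A,B)=\operatorname{tr}T_2\rho+\sum_{j\ge0}\operatorname{tr}T_1T^{nj}T_1\rho .$$
With $r=\lfloor N/n\rfloor$ and $\varepsilon=\sqrt{n/N}$, it follows that for every state $\sigma$
$$\operatorname{tr}T_{A,B}^{\,r}(\sigma)\to e^{c(A,B)}\qquad(N\to\infty).\tag{A.1}$$

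Collecting terms gives $c(A,B)=c(A,\Phi)+c(B,\Phi)+\beta(\dot A,\dot B)$, with the symmetric bilinear form
$$\beta(\dot A,\dot B)=\langle\dot A,\dot B\rangle_\rho+\sum_{j\ge0}\operatorname{tr}\big(T_{\dot A,\Phi}T^{nj}T_{\Phi,\dot B}\rho+T_{\Phi,\dot B}T^{nj}T_{\dot A,\Phi}\rho\big).$$
The powers of $T$ decay exponentially on traceless matrices. Hence $|\beta(\dot A,\dot B)|\le C\|\dot A\|_\rho\|\dot B\|_\rho$, with $C$ independent of $n$.

**The comparison.** Take
$$A_x=\varphi_x^{\varepsilon\delta/\sqrt n},\qquad B_x=e^{\varepsilon g_\delta(x)/\sqrt n}\varphi_x .$$
By (2.3), both velocities are orthogonal to $\Phi$, and $\beta(\dot A,\dot A)=\|\delta\|_\rho^2$. By (3.4), $\|\dot A-\dot B\|_\rho\to0$ as $n\to\infty$. Therefore $V_n:=\beta(\dot B,\dot B)\to\|\delta\|_\rho^2$.

Let $G_N$ be $N^{-1/2}$ times the sum of $g_\delta$ over the first $r$ blocks of length $n$ in $s$. Let $B^t$ be the curve defined with $tg_\delta$ in place of $g_\delta$. Since $T_{B^t,B^{t'}}$ depends only on $(t+t')\varepsilon$, comparison of the mixed terms gives $c(B^t,B^{t'})=\frac12(t+t')^2V_n$. So (A.1) yields $\mathbb Ee^{tG_N}\to e^{t^2V_n/2}$. As $G_N$ is linear in $\delta$, it converges in law to a centred Gaussian linear form on $H$ with variance $V_n$.

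We have $c(A,A)=0$ and $c(B,B)=2V_n$. Thus (A.1) also gives
$$\big\|(\varphi_s^{\delta/\sqrt N}-e^{G_N-V_n}\varphi_s)_{s\in O^N}\big\|_\rho^2\to2-2\exp\big(-\tfrac12\beta(\dot A-\dot B,\dot A-\dot B)\big).$$
The fewer than $n$ leftover symbols affect this norm by only $O(n/\sqrt N)$. The right side tends to zero as $n\to\infty$.

Let $n$ grow sufficiently slowly with $N$, and define $\xi_N$ by $\langle\xi_N,\delta\rangle_\rho=G_N$. By a diagonal argument, $\xi_N$ converges in law to a standard Gaussian vector. Since $P_\sigma(s)\le\|\varphi_s\|_F^2$, we also get $F_N(\delta)\to0$ in probability for all $\delta$ in a countable dense subset of $H$.

**Uniformity.** Extend $F_N$ holomorphically to complex $\delta$ with $\varphi^{\mathsf T}\delta=0$. This is possible on any fixed ball once $N$ is large. Horizontality gives
$$(\varphi^{\delta/\sqrt N})^*\varphi^{\delta/\sqrt N}=I+O(1/N)$$
on the ball. Hence $\sum_s\|\varphi_s^{\delta/\sqrt N}\|_F^2$ is bounded there, and so is the second moment of $\varphi_s^{\delta/\sqrt N}/\|\varphi_s\|_F$.

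By the mean value inequality and the tightness of $\xi_N$, the supremum of $\|F_N\|_F$ on each ball is bounded in probability. By Montel's theorem, the $F_N$ are tight as holomorphic functions. Every limit vanishes on a dense set of real points, hence identically. Cauchy's estimates give the convergence of the derivatives. ∎

### A.6 Proof of Theorem 5

Step 5 commutes with symmetries. By Lemma 4 we may therefore assume $\check\varphi=\varphi^{h/\sqrt N}$ with $h$ bounded in probability. Lemma 5 gives
$$\log\|\varphi_s^{\delta/\sqrt N}\|_F-\log\|\varphi_s\|_F=\langle\xi_N,\delta\rangle_\rho-\|\delta\|_\rho^2+o_P(1),$$
together with first derivatives, uniformly on bounded sets.

Let $\eta$ be a unit horizontal vector at $\check\varphi$. By Lemma 1, it is the sum of an infinitesimal rotation and the image, under the derivative of $\delta\mapsto\varphi^\delta$, of an element of $H$ within $O_P(N^{-1/2})$ of $\eta$. Rotations leave $\|\varphi'_s\|_F$ unchanged. Hence, uniformly in $\eta$,
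$$\operatorname{tr}(\psi\eta^{\mathsf T})=\sqrt N\big(\langle\xi_N-2h,\eta\rangle_\rho+o_P(1)\big).$$

The matrix $\kappa$ is the horizontal vector at $\check\varphi$ that satisfies $\langle\kappa,\eta\rangle_{\check\rho}=\operatorname{tr}(\psi\eta^{\mathsf T})/(2N)$ for all such $\eta$. Since $\check\rho\to\rho$ and the horizontal spaces converge, $\sqrt N\kappa=\xi_N/2-h+o_P(1)$. Thus
$$\hat\varphi=\varphi+\frac h{\sqrt N}+\kappa+O_P(N^{-1})=\varphi+\frac{\xi_N+o_P(1)}{2\sqrt N}.$$
Lemma 1 now gives $2\sqrt N\hat\delta=\xi_N+o_P(1)$. The first limit law follows because $\dim H=(\ell-1)m^2$, and the second follows from Theorem 2. ∎

## References

[1] J. Bell and D. Smertnig. Noncommutative rational Pólya series. *Selecta Mathematica*, 27, 2021.

[2] T. Benoist, M. Fraas, Y. Pautrat, and C. Pellegrini. Invariant measure for quantum trajectories. *Probability Theory and Related Fields*, 174:307–334, 2019.

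[3] P. J. Bickel, Y. Ritov, and T. Rydén. Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Annals of Statistics*, 26:1614–1635, 1998.

[4] S. L. Braunstein and C. M. Caves. Statistical distance and the geometry of quantum states. *Physical Review Letters*, 72:3439, 1994.

[5] F. Girotti, A. Godley, and M. Guţă. Estimating quantum Markov chains using coherent absorber post-processing and pattern counting estimators. arXiv:2408.00626, 2024.

[6] F. Girotti, J. Kiukas, and M. Guţă. Asymptotic statistical theory of irreducible quantum Markov chains. arXiv:2603.20761, 2026.

[7] A. Godley and M. Guţă. Adaptive measurement filter: efficient strategy for optimal estimation of quantum Markov chains. *Quantum*, 7:973, 2023.

[8] M. Guţă and J. Kiukas. Equivalence classes and local asymptotic normality in system identification for quantum Markov chains. *Communications in Mathematical Physics*, 335:1397–1428, 2015.

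[9] J. Haegeman, M. Mariën, T. J. Osborne, and F. Verstraete. Geometry of matrix product states: metric, parallel transport, and curvature. *Journal of Mathematical Physics*, 55:021902, 2014.

[10] H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Computation*, 12(6):1371–1398, 2000.

[11] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

[12] S. Kusuoka. Dirichlet forms on fractals and products of random matrices. *Publications of the Research Institute for Mathematical Sciences*, 25:659–680, 1989.

[13] H. Maassen and B. Kümmerer. Purification of quantum trajectories. In *Dynamics & Stochastics*, IMS Lecture Notes–Monograph Series 48, 2006.

[14] R. Mattes, A. Cabot, F. Carollo, and I. Lesanovsky. Designing open quantum systems for enabling quantum enhanced sensing through classical measurements. arXiv:2505.08756, 2025.

[15] S. Srinivasan, S. Adhikary, J. Miller, G. Rabusseau, and B. Boots. Quantum tensor networks, stochastic processes, and weighted automata. arXiv:2010.10653, 2020.

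[16] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[17] W. K. Wootters. Statistical distance and Hilbert space. *Physical Review D*, 23:357, 1981.

[18] C. Yang, F. C. Binder, M. Gu, and T. J. Elliott. Measures of distinguishability between stochastic processes. *Physical Review E*, 101:062137, 2020.

[19] C. Yang, M. Florido-Llinàs, M. Gu, and T. J. Elliott. Dimension reduction in quantum sampling of stochastic processes. arXiv:2404.10338, 2024.

[20] M. Zhao and H. Jaeger. Norm observable operator models. Technical Report 8, Jacobs University Bremen, 2007.

[21] M. Zhao and H. Jaeger. Norm-observable operator models. *Neural Computation*, 22(7), 2010.
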